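# How Thinly Can a Team Plan Spread Responsibility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a team plan fails because many agents neglect their tasks, each of them may bear very little responsibility. We ask how little, using the degree of responsibility that Alechina, Halpern and Logan define for team plans. Suppose that a plan has $n$ tasks with at most $\Delta$ preconditions each, and that no chain of tasks contains more than $r$ tasks that can be enabled in several ways. We show that if the plan fails through neglect, then some agent has degree of responsibility at least $1/(2+\sqrt{2(\Delta-1)(r+1)n})$. Such an agent can be found in polynomial time. For fixed $\Delta$ and $r$, the order $1/\sqrt n$ is optimal. For postcondition minimal plans we determine the worst case exactly, and show that the order becomes $n^{-1/3}$ when tasks are neglected independently at a common rate.

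**Keywords:** Causality; responsibility; team plans; problem of many hands

## 1. Introduction

A large project can fail without any participant seeming very responsible. For example, suppose that a hospital does not open on time, and that dozens of contractors left work undone. Each of them can point out that finishing its own work would have changed nothing. Thompson [12] called this the *problem of many hands*.

Alechina, Halpern and Logan [1] make it possible to measure the problem. They translate a team plan into a causal model and, building on [4, 7], give each agent a degree of responsibility for a failure. They study the complexity of computing this number, and suggest concentrating on the agents for whom it is largest. We ask how large the largest degree must be. Could a team of $n$ agents choose a plan, and a way of failing, that leaves everyone with responsibility about $1/n$?

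If the goal depends directly on all $n$ tasks, it could: nobody does anything. But tasks usually have few preconditions. The defaults must then combine gradually, and a single unfinished task can stand in for many of them in a cause. We show that this limits the dilution of responsibility to about $1/\sqrt n$, provided that the plan's redundancy is not deeply nested. The agents who reach this bound would, moreover, have made the plan fail by themselves. For plans without redundancy we find the exact limit. With 1000 tasks and at most two preconditions per task, it is $1/45$.

We know of no earlier work on this question. Work on responsibility voids and diffusion (e.g., [3, 9]) asks whether nobody, or more than one agent, is responsible, and does not consider degrees. Du and Chen [6] note that causally inert behaviour cannot dilute responsibility, whereas all the defaults that concern us can be causally active.

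The closest results are about pebbling. Our extremal plans, and the disjoint paths used to analyse them, come from Cook's pyramids [5]. Bilardi and De Stefani [2] prove an $O(\sqrt{\Delta n})$ bound on the boundary of a "singleton visit" of an acyclic graph. For plans without redundancy, the order of magnitude of our bound can be deduced from theirs. Cutting a graph at a small breadth-first level is also a standard idea (e.g., [10]).

These graph arguments do not cover plans with redundancy. There, the interventions meant to make the outcome depend on an agent may activate an alternative route to the goal, so that the agent no longer matters. General pebbling strategies avoid this difficulty, but can need $\Omega(n/\log n)$ pebbles [11]. Our main technical contribution is a way of choosing $O(\sqrt n)$ interventions that keeps all the alternative routes inactive. The constant depends on how deeply redundancy is nested. With no restriction on nesting we obtain only a responsibility of $\Omega(\log n/n)$, and the right order in that case remains open.

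Section 2 reviews the definitions, and Section 3 restates them in terms of sets of tasks. In Section 4 we prove the bounds for plans with redundancy. Section 5 gives the sharp results for postcondition minimal plans, and Section 6 concludes.

## 2. Team Plans and Responsibility

We summarise what we need from [1].

A team plan has a finite set of tasks, partially ordered by $\prec$, including $\mathit{Start}$ and $\mathit{Finish}$. Every other task $t$ is assigned to an agent $\alpha(t)$. Each task $t$ has a nonempty family $\mathit{est}(t)$ of *establishing sets*, the minimal sets of earlier tasks that establish its preconditions. We call $t$ *redundant* if $|\mathit{est}(t)|>1$. The plan is *postcondition minimal* if no task is redundant. A member of an establishing set of $t$ is an *establisher* of $t$. A *chain* is a sequence of tasks, each an establisher of the next.

The causal model of the plan has binary variables $\mathit{in}(t)$ (agent $\alpha(t)$ intends to do $t$), $\mathit{en}(t)$ ($t$ is enabled) and $\mathit{pf}(t)$ ($t$ is performed). The intentions are determined by the context. The model also has variables that record whether preconditions are clobbered. No agent controls these, so a failure due to clobbering may leave nobody responsible. We therefore consider only contexts without clobbering. The equations then reduce to

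$$\mathit{pf}(t)=\mathit{en}(t)\wedge \mathit{in}(t),\qquad \mathit{en}(t)=\bigvee_{E\in \mathit{est}(t)}\ \bigwedge_{s\in E}\mathit{pf}(s),$$

except that $\mathit{pf}(\mathit{Start})=1$ and $\mathit{pf}(\mathit{Finish})=\mathit{en}(\mathit{Finish})$. A *failure* is such a context in which $\mathit{pf}(\mathit{Finish})=0$.

Following Halpern [7], $\vec X=\vec x$ is a *cause* of a failure if:

- **AC1.** $\vec X=\vec x$ holds in the context.
- **AC2.** Setting $\vec X$ to some $\vec x'$, while holding some set $\vec W$ of variables at their actual values, makes $\mathit{pf}(\mathit{Finish})=1$.
- **AC3.** No proper subset of $\vec X$ satisfies AC1 and AC2.

**Definition 2.1** [1]. The *degree of responsibility* of agent $a$ is the maximum of $m/(|\vec X|+|\vec W|)$ over causes $\vec X=\vec x$ and sets $\vec W$ as in AC2. Here $m$ is the number of variables $\mathit{in}(t)$ in $\vec X$ with $\alpha(t)=a$. ∎

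Only intentions count towards $m$, but the other conjuncts of a cause may involve any endogenous variable. This is how the definition is stated in [1], although the examples there concentrate on causes that consist of intentions alone. Under that narrower reading our question is trivial: a single chain of $n$ neglected tasks, assigned to different agents, gives each agent $1/n$.

**Definition 2.2.** For $\Delta\ge2$, an *$(n,\Delta)$-plan* has $n$ tasks besides $\mathit{Start}$ and $\mathit{Finish}$, and all its establishing sets have size at most $\Delta$. Given a failure, $\rho$ denotes the largest degree of responsibility of an agent. ∎

The bound on establishing sets holds whenever each task, including $\mathit{Finish}$, has at most $\Delta$ preconditions. The number of establishing sets is not restricted.

## 3. Translating Causes to Repairs

We begin with a consequence of monotonicity, observed in [1].

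**Lemma 3.1.** *The causes of a failure are the events $\vec X=\vec 0$, where $\vec X$ is a minimal set of variables with value 0 such that setting them to 1 makes $\mathit{pf}(\mathit{Finish})=1$. In particular, we can take $\vec W=\emptyset$.*

**Proof:** Given an intervention as in AC2, let $\vec X'\subseteq\vec X$ consist of the variables that it changes from 0 to 1. Suppose that we set only $\vec X'$ to 1. By induction along the equations, each variable is then at least its actual value, and at least its value under the given intervention. So $\vec X'$ satisfies AC2 with $\vec W=\emptyset$. The result follows from AC3. ∎

Fix a failure. Let $V$ be the set of tasks that are not performed. Let $D\subseteq V$ be the set of *defaults*, the tasks $t$ with $\mathit{in}(t)=0$. The *supports* of $v\in V\setminus D$ are the sets $E\cap V$ for $E\in\mathit{est}(v)$. They are nonempty, since $v$ is not enabled. Defaults have no supports. We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$.

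**Definition 3.2.** A set $F\subseteq V$ is *closed* if it contains every task that has a support contained in $F$. Let $\mathit{cl}(S)$ be the least closed superset of $S\subseteq V$. We call $S$ a *repair* if $\mathit{Finish}\in\mathit{cl}(S)$. We say that $S$ *exposes* the default $y$ if $S+y$ is a repair and $S$ is not. ∎

Thus $\mathit{cl}(S)$ consists of the tasks in $V$ that are performed once $\mathit{pf}(s)$ is set to 1 for all $s\in S$. By induction along $\prec$, we have $\mathit{cl}(D)=V$.

**Lemma 3.3.** *If $S$ exposes $y$, then $\alpha(y)$ has degree of responsibility at least $1/(|S|+2)$.*

**Proof:** Take the variables $\mathit{pf}(s)$ for $s\in S$, the variable $\mathit{in}(y)$, and also $\mathit{en}(y)$ if its value is 0. Setting all of them to 1 achieves the goal. Setting all but $\mathit{in}(y)$ to 1 does not, since $y$ remains unperformed. So a minimal subset that achieves the goal contains $\mathit{in}(y)$, and Lemma 3.1 applies. ∎

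We also need an averaging argument.

**Lemma 3.4.** *If $a_0,a_1,\ldots$ are nonnegative with sum at most $m$, and $\delta>0$, then $a_d+\delta d\le\sqrt{2\delta m}$ for some $d$.*

**Proof:** Let $c=\min_d(a_d+\delta d)$. Then

$$m\ge\sum_{d\ge0}\max(c-\delta d,0)\ge\int_0^{c/\delta}(c-\delta x)\,dx=\frac{c^2}{2\delta}.\qquad∎$$

## 4. The Dilution of Responsibility in Plans with Redundancy

A natural way to expose a default is to take a short chain from it to $\mathit{Finish}$, and intervene on the other establishers of the tasks in that chain. With redundancy this can fail. Suppose that the goal is established by either $s$ or $t$, and that $t$ needs both $s$ and the default $y$. Then $y$ is two steps from the goal, but nothing exposes it, because supplying $s$ already repairs the plan. The following theorem shows that suitable defaults can nevertheless be found.

**Theorem 4.1.** *Consider a failure of an $(n,\Delta)$-plan. Let $R$ be a set of tasks, possibly empty, such that every chain contains at most $r$ redundant tasks outside $R\cup\{\mathit{Finish}\}$. Let*

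$$\kappa=2+|R|+\sqrt{2(\Delta-1)(r+1)n}.$$

*There is a nonempty set $D^*$ of defaults such that:*

*(a) for each $y\in D^*$, agent $\alpha(y)$ has degree of responsibility at least $1/\kappa$;*

*(b) the plan would still fail if the tasks in $D^*$ were the only defaults;*

*(c) given $R$, the set $D^*$ can be computed in time polynomial in the size of the causal model.*

Note that redundancy at $\mathit{Finish}$ is not counted. A plan may offer any number of overlapping alternatives for the goal and still have $r=0$.

The proof uses the following structure.

**Definition 4.2.** A *frame of height $H$* consists of a set $B\subseteq V$, a partition of $V$ into $\mathit{cl}(B)$, $Z$, $N$ and $O$, and a labelling $\ell:O\to\{0,\ldots,H-1\}$, such that:

- **F1.** $\mathit{Finish}\in Z$, and $B+z$ is a repair for every $z\in Z$.
- **F2.** $N$ contains no default, and every support of a task in $N$ meets $Z\cup N$.
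- **F3.** Every support of a task $v\in O$ either meets $Z\cup N$ or contains some $u\in O$ with $\ell(u)<\ell(v)$. ∎

Intuitively, $B$ has already been supplied, and any one task in $Z$ would complete the repair. The tasks in $N$ cannot be performed until a task in $Z$ is. The tasks in $O$ are still to be decided.

**Lemma 4.3.** *Given a frame of height $H$, there is a closed set $F$ with $\mathit{Finish}\notin F$ such that every default outside $F$ is exposed by a set of size at most $|B|+(\Delta-1)H$.*

**Proof:** Start with $F=\mathit{cl}(B)$, and scan $O$ in order of nonincreasing label. Add $v$ to $F$ if $F+v$ is closed, and otherwise *reject* $v$. Throughout, $F$ is closed and disjoint from $Z\cup N$. In particular, $\mathit{Finish}\notin F$.

Consider the moment at which a task $v$ is rejected. Some task $v^+\notin F+v$ has a support $E_v\subseteq F+v$. Since $F$ is closed, $v\in E_v$. We claim that $v^+$ is either in $Z$ or a rejected task with a larger label than $v$.

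As $E_v$ misses $Z\cup N$, F2 gives $v^+\notin N$. Suppose that $v^+\in O$. By F3, $E_v$ contains some $u\in O$ with $\ell(u)<\ell(v^+)$. Since $u\in F+v$, it was scanned no later than $v$. Hence $\ell(v)\le\ell(u)<\ell(v^+)$. So $v^+$ has already been scanned, and since it is not in $F$, it was rejected. This proves the claim.

Now let $y$ be a default outside the final set $F$. By F2, it is either in $Z$ or rejected. By the claim, the sequence given by $v_0=y$ and $v_{i+1}=v_i^+$ reaches some $v_j\in Z$ with $j\le H$. Let

$$S=B\cup\bigcup_{i<j}(E_{v_i}-v_i).$$

Then $S\subseteq F$, so $S$ is not a repair. On the other hand, $\mathit{cl}(S+y)$ contains $B$ and each of $v_0,\ldots,v_j$, so $S+y$ is a repair by F1. Finally, $|S|\le|B|+(\Delta-1)H$. ∎

**Proof of Theorem 4.1:** We construct a frame with $|B|+(\Delta-1)H\le\kappa-2$.

Start with $B=N=O=\emptyset$ and $Z=\{\mathit{Finish}\}$. To *settle* a task $t$, add it to $B$ if $B+t$ is not a repair, and add it to $Z$ otherwise. The sets $B$ and $Z$ will change only in this way. It follows that $B$ is never a repair, F1 always holds, and $Z$ remains disjoint from $\mathit{cl}(B)$.

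First settle the tasks in $R\cap V$, one at a time.

Next divide $V-\mathit{Finish}$ into strata $V_0,\ldots,V_r$. A task $v$ belongs to $V_i$ if $i$ is the largest number of redundant tasks outside $R$ on a chain that ends at $v$, counting $v$ itself. The supports of $v\in V_i$ lie in $V_0\cup\dots\cup V_i$. If $v$ is redundant and not in $R$, they lie in $V_0\cup\dots\cup V_{i-1}$.

We process the strata in order, choosing integers $0=H_{-1}\le H_0\le\dots\le H_r$. The invariant before processing $V_i$ is as follows:

- every task in an earlier stratum is in exactly one of $\mathit{cl}(B)$, $Z$, $N$ and $O$;
- $N$ and $O$ contain only tasks from earlier strata;
- F2 and F3 hold, and all labels in $O$ are less than $H_{i-1}$.

Let $U=V_i\setminus(\mathit{cl}(B)\cup Z)$. Go through $U$ in an order that extends $\prec$. Give $v$ the least label $\ell(v)\ge0$ such that every support of $v$ either meets $Z\cup N$ or contains some $u\in O\cup U$ with $\ell(u)<\ell(v)$. Such a label exists: since $v\notin\mathit{cl}(B)$, each support contains an earlier task outside $\mathit{cl}(B)$, and that task is in $Z\cup N\cup O\cup U$.

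Defaults receive label 0. A redundant task in $U$ is not in $R$, so its supports lie in earlier strata and its label is at most $H_{i-1}$.

By Lemma 3.4, there is an integer $H_i\ge H_{i-1}$ such that $L_i=\{v\in U:\ell(v)=H_i\}$ satisfies

$$|L_i|+(\Delta-1)(H_i-H_{i-1})\le\sqrt{2(\Delta-1)|V_i|}.\tag{1}$$

Settle the tasks in $L_i$, one at a time. Add to $O$ the tasks in $U$ with label less than $H_i$. Add to $N$ the tasks in $U$ with label greater than $H_i$ that are outside the new $\mathit{cl}(B)$.

We now check the invariant. The new members of $B$ are in $V_i$, so $\mathit{cl}(B)$ is unchanged on earlier strata.

The new members of $O$ satisfy F3 by the choice of labels, since any task in $U$ with a smaller label has also been added to $O$. They are not in $B$. By induction on labels, each of their supports contains a task outside $\mathit{cl}(B)$, so they are outside $\mathit{cl}(B)$ as well.

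A new member $v$ of $N$ has $\ell(v)>H_i\ge H_{i-1}$. It is therefore neither a default nor redundant, and it has exactly one support $E$. The set $E$ contains no old member of $Z\cup N$ and no task of $O\cup U$ with label less than $H_i$, since otherwise $\ell(v)\le H_i$. But $E$ does contain a task outside the new $\mathit{cl}(B)$. That task must be in $U$ with label at least $H_i$, so it is now in $Z\cup N$. Thus F2 holds, and the invariant is preserved.

After the last stratum we have a frame of height $H=H_r$. By (1) and the Cauchy–Schwarz inequality,

$$|B|+(\Delta-1)H\le|R|+\sum_{i=0}^r\sqrt{2(\Delta-1)|V_i|}\le\kappa-2.$$

Take $F$ from Lemma 4.3, and let $D^*=D\setminus F$. This set is nonempty, because $F$ is closed, $F\ne V$ and $\mathit{cl}(D)=V$.

Part (a) follows from Lemmas 4.3 and 3.3. For part (b), note that $D\cap F$ is not a repair. So the plan fails even if all the other defaults are performed outright, and by monotonicity it fails if they are merely intended. For part (c), every step above is a label computation or a closure computation, and there are polynomially many steps. ∎

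When $r$ is very large, the *pebble game* gives a better bound. In this game, played on an acyclic graph, we may place a pebble on a vertex whose immediate predecessors all carry pebbles, and we may remove a pebble at any time. Hopcroft, Paul and Valiant [8] proved that, for fixed $\Delta$, any vertex of an $n$-vertex acyclic graph of in-degree at most $\Delta$ can be pebbled with $O(n/\log n)$ pebbles. We combine this with the argument Cook [5] used for pyramids.

**Theorem 4.4.** *For fixed $\Delta$, every failure of an $(n,\Delta)$-plan has $\rho=\Omega(\log n/n)$.*

**Proof:** Choose one establishing set for each task, and pebble $\mathit{Finish}$ in the resulting graph with $p=O(n/\log n)$ pebbles. Consider the set of pebbled tasks in $V$. It is not a repair at the start, and it is a repair at the end. The move that first makes it a repair must place a pebble on a default, since no other move enlarges its closure. That default is exposed by a set of size less than $p$, so Lemma 3.3 applies. ∎

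Thus, with a bounded number of preconditions, no amount of redundancy spreads responsibility as thinly as $O(1/n)$.

This is a property of team plans, not of causal models in general. Consider variables $X_1,\ldots,X_m$, all set to 0 by the context. Write $G_1$ for $X_1$ and $A_1$ for the constant 0. For $2\le i\le m$, let

$$G_i=G_{i-1}\wedge X_i,\qquad A_i=A_{i-1}\vee\bigl(G_i\wedge\neg(G_{i-1}\wedge X_i)\bigr),$$

and let the outcome be $Y=G_m\vee A_m$. There are $3m-1$ variables, each depending on at most four others. Each variable other than the $X_i$ is by itself a cause of $Y=0$. By AC3, a cause that mentions some $X_i$ therefore mentions only the $X_i$. It must mention all of them, since otherwise $G_m$ and every $A_i$ remain 0, whichever variables are held at 0. So each $X_i=0$ has degree of responsibility $1/m$.

## 5. Sharp Bounds for Postcondition Minimal Plans

In the plans constructed in this section, each task has its own agent. Each task $t$ has a single postcondition $p_t$, and its preconditions are the propositions $p_s$ for its intended establishers $s$. These plans are postcondition minimal.

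Given $b\ge2$, let $h=\lceil(b-1)/(\Delta-1)\rceil$. The *pyramid with base $b$* has rows $0,\ldots,h-1$. The tasks in row $j$ are the intervals of $(\Delta-1)j+1$ consecutive integers in $\{1,\ldots,b\}$, so there are $b-(\Delta-1)j$ of them. We regard $\mathit{Finish}$ as the whole interval, placed in row $h$. The establishers of a task in row $j\ge1$ are the tasks in row $j-1$ that it contains. There are at most $\Delta$ of these.

The following lemma is essentially due to Cook [5].

**Lemma 5.1.** *Let $P$ be a chain in a pyramid from a task $v$ to $\mathit{Finish}$. For each base task $c$ not contained in $v$, there is a chain $Q_c$ from $c$ to an establisher of a task on $P$ other than $v$. These chains can be chosen to be disjoint from each other and from $P$.*

**Proof:** Suppose that $c$ lies to the left of $v$. Let $w$ be the first task on $P$ that contains $c$. Take $Q_c$ to consist of the intervals with left endpoint $c$ in the rows below $w$. The last of them starts to the left of the predecessor of $w$ on $P$, so it is contained in $w$. For $c$ to the right of $v$, use right endpoints instead.

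The tasks on $Q_c$ contain $c$, whereas the tasks on $P$ below $w$ do not. Two chains on the same side have different endpoints. Finally, a task common to a left chain and a right chain would strictly contain $v$, and so would share a row with a task on $P$. It would then extend beyond that task at both ends, which is impossible for intervals of the same length. ∎

We use the lemma together with the following observation about postcondition minimal plans. After a set $\vec X$ is set to 1, the goal fails exactly when there is a path in the causal graph that starts at an intention with value 0, ends at $\mathit{pf}(\mathit{Finish})$, and avoids $\vec X$. So a cause meets every path from such an intention to $\mathit{pf}(\mathit{Finish})$. If the cause contains $\mathit{in}(t)$, then by minimality some path from $\mathit{in}(t)$ meets it nowhere else. We call this a *clear path*.

For $k\ge3$, let $h_k=\lceil(k-2)/(\Delta-1)\rceil$ and

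$$N_\Delta(k)=1+\sum_{j=0}^{h_k-1}\bigl(k-1-(\Delta-1)j\bigr).$$

For example, $N_2(k)=\binom k2$.

**Theorem 5.2.** *Let $k\ge3$.*

*(a) If $n<N_\Delta(k)$, then every failure of a postcondition minimal $(n,\Delta)$-plan has $\rho\ge1/(k-1)$.*

*(b) If $n\ge N_\Delta(k)$, then some failure of a postcondition minimal $(n,\Delta)$-plan has $\rho=1/k$.*

**Proof:** For part (a), suppose that $\rho<1/(k-1)$. Give defaults level 0. Give every other task in $V$ a level one greater than the least level in its unique support. Let $L_j$ be the set of tasks at level $j$, and let $h$ be the level of $\mathit{Finish}$. By induction along $\prec$, $\mathit{cl}(L_j)$ contains every task of level at least $j$. So $L_j$ is a repair for $j\le h$.

Let $K\subseteq L_j$ be a minimal repair, and let $t\in K$. Choose a chain $v_0,\ldots,v_j=t$ in which $v_i$ has level $i$. Let $E_i$ be the support of $v_i$, and put

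$$S=(K-t)\cup\bigcup_{i=1}^j(E_i-v_{i-1}).$$

Then $S+v_0$ is a repair. We claim that $S$ is not.

Every task other than $t$ in $\mathit{cl}(K)\setminus\mathit{cl}(K-t)$ has an establisher in that same set. Walking backwards from $\mathit{Finish}$ therefore gives a chain from $t$ to $\mathit{Finish}$ that avoids $K-t$. This chain also avoids the sets $E_i$, whose members precede $t$.

The chain $v_0,\ldots,v_j$ avoids $S$ too. Its only member at level $j$ is $t$. Its only member in $E_i$ is $v_{i-1}$, because members of $E_i$ precede $v_i$ and have level at least $i-1$.

So a chain from a default to $\mathit{Finish}$ avoids $S$, which proves the claim. By Lemma 3.3,

$$k\le|S|+2\le|K|+1+(\Delta-1)j.$$

Taking $j=h$ and $K=\{\mathit{Finish}\}$ gives $h\ge h_k$. For $j<h_k$ we obtain $|L_j|\ge k-1-(\Delta-1)j$. Moreover $|L_0|\ge k$, since setting all the missing intentions to 1 achieves the goal, so some cause consists of at most $|L_0|$ intentions. Summing over $j<h_k$ gives $n\ge N_\Delta(k)$.

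For part (b), take the pyramid with base $k-1$, and add a task $t_0$ that is the sole establisher of every base task. This plan has $N_\Delta(k)$ tasks. Add irrelevant tasks to bring the number to $n$. Let the defaults be $t_0$ and the base tasks. There are $k$ defaults, so $\rho\ge1/k$.

Now consider a cause that contains $\mathit{in}(t)$. Its clear path goes through a base task $v$ and continues along a chain $P$, where $t=v$ or $t=t_0$. For each of the other $k-2$ base tasks $c$, there is a path that starts at $\mathit{in}(c)$, follows $Q_c$, and joins the clear path. The cause must meet this path in a variable of a task on $Q_c$. Similarly, whichever of $\mathit{in}(t_0)$ and $\mathit{in}(v)$ differs from $\mathit{in}(t)$ starts a path that joins the clear path at $\mathit{pf}(v)$. This gives one more conjunct, among the variables of $t_0$ and $v$.

Together with $\mathit{in}(t)$, we have found $k$ distinct conjuncts. Each agent has one task, so $\rho\le1/k$. ∎

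For fixed $\Delta$, we have $N_\Delta(k)\sim k^2/(2(\Delta-1))$. The least possible value of $\rho$ is therefore asymptotic to $1/\sqrt{2(\Delta-1)n}$. Hence Theorem 4.1, with $R=\emptyset$, has the optimal order for every fixed $r$. It also has the optimal constant when $r=0$ and $|R|=o(\sqrt n)$.

The failure in part (b) is highly coordinated, since only tasks at the bottom of the plan are neglected. We finally show that a team that fails by accident cannot dilute responsibility as much. As in the definition of blame [1, 4], we average over an epistemic state. In this state, each task is a default independently with probability $q>0$, and we condition on the plan failing.

**Theorem 5.3.**

*(a) For every postcondition minimal $(n,\Delta)$-plan that can fail, and every $q$,*

$$\mathbb E[\rho\mid\text{failure}]\ge\frac1{\Delta+(2\Delta n)^{1/3}}.$$

*(b) For infinitely many $n$, there are a postcondition minimal $(n,2)$-plan and a value of $q$ with $\mathbb E[\rho\mid\text{failure}]\le16\,n^{-1/3}$.*

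**Proof:** For part (a), list the tasks, other than $\mathit{Start}$ and $\mathit{Finish}$, that have a chain to $\mathit{Finish}$. Order them by their distance from $\mathit{Finish}$, nearest first. The plan fails exactly when the list contains a default. Let $I$ be the position of the first default $y$, and let $M$ be the number of defaults in the list. Conditional on failure, $I$ is a truncated geometric variable, and the tasks after position $I$ are unconditioned. So $\mathbb E I\le1/q$ and $\mathbb E M\le1+qn$.

Setting the $M$ missing intentions to 1 achieves the goal, so $1/\rho\le M$. We next bound $1/\rho$ in terms of $I$.

Let $y=v_0,\ldots,v_h=\mathit{Finish}$ be a shortest chain. For $1\le d\le h$, let $C_d$ be the set of tasks other than $\mathit{Start}$ at distance $h-d$ from $\mathit{Finish}$. These sets contain no defaults, and have at most $I$ members in total. Let $S_d$ consist of the unperformed tasks in $C_d-v_d$, together with the unperformed establishers of $v_i$ other than $v_{i-1}$, for $1\le i\le d$.

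Since the chain is shortest and the plan is acyclic, $S_d$ avoids the chain. So $S_d$ is not a repair. Supplying $S_d+y$ results in all of $C_d$ being performed, and then, by induction along $\prec$, every task closer to $\mathit{Finish}$. Thus $S_d$ exposes $y$, and

$$1/\rho\le|C_d|+(\Delta-1)(d-1)+\Delta.$$

Apply Lemma 3.4, with $\delta=\Delta-1$, to the sequence $|C_1|,\ldots,|C_h|,0,0,\ldots$. Since $|C_h|=1$, the minimum is attained within the first $h$ terms. Hence $1/\rho\le\Delta+\sqrt{2\Delta I}$.

Taking conditional expectations, and using $\min(a,b)\le(ab^2)^{1/3}$, we obtain

$$\mathbb E[1/\rho]\le\Delta+\min\bigl(qn,\sqrt{2\Delta/q}\bigr)\le\Delta+(2\Delta n)^{1/3}.$$

Part (a) now follows from Jensen's inequality.

For part (b), take the pyramid with $\Delta=2$ and base $m\ge2$. Below each base task attach a private chain of $m^2$ tasks, which we call its *tail*. Then $n\le2m^3$. Let $q=1/m^2$. The tails contain defaults independently, each with probability greater than $1/2$. In particular, the plan fails with probability greater than $1/2$.

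Let $J$ be the number of tails that contain a default. For a task $v$ in the pyramid, let $J_v$ be the number of such tails whose base task is not contained in $v$. We apply Lemma 5.1 to a clear path, as in Theorem 5.2(b). A cause that contains the intention of a task in a tail has at least $J$ conjuncts. A cause that contains $\mathit{in}(v)$ has at least $1+J_v$ conjuncts. Taking $\rho=0$ when the plan succeeds, we get

$$\rho\le\frac2{1+J}+\sum_v\frac{\mathbf 1[v\text{ is a default}]}{1+J_v}.$$

If $Y$ is binomial with $j$ trials and success probability $p\ge1/2$, then

$$\mathbb E\frac1{1+Y}=\frac{1-(1-p)^{j+1}}{(j+1)p}\le\frac2{j+1}.$$

For $1\le j<m$, the pyramid has $j+1$ tasks at distance $j$ from $\mathit{Finish}$. For each such task $v$, the variable $J_v$ has $j$ trials and is independent of whether $v$ is a default. Therefore

$$\mathbb E\rho\le\frac4{m+1}+2q(m-1)\le\frac6m.$$

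Conditioning on failure at most doubles this, and $12/m\le16\,n^{-1/3}$. ∎

## 6. Conclusions

The structure of a team plan limits the problem of many hands. If tasks have boundedly many preconditions and redundancy is nested to bounded depth, then every failure through neglect leaves some agent with responsibility $\Omega(1/\sqrt n)$, and such an agent can be found efficiently. Among postcondition minimal plans, pyramids give exactly the worst case. For those plans, independent accidents at a common rate give the order $n^{-1/3}$ instead.

We have not determined the answer for plans with arbitrarily deep redundancy. For fixed $\Delta$, Theorems 4.4 and 5.2 place it between the orders $\log n/n$ and $1/\sqrt n$. We conjecture that $1/\sqrt n$ is correct, that is, that the dependence on $r$ in Theorem 4.1 can be removed.

## References

[1] N. Alechina, J. Y. Halpern, and B. Logan. Causality, responsibility and blame in team plans. In *Proc. AAMAS*, 2017. arXiv:2005.10297.

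[2] G. Bilardi and L. De Stefani. The DAG visit approach for pebbling and I/O lower bounds. arXiv:2210.01897, 2022.

[3] M. Braham and M. van Hees. Responsibility voids. *The Philosophical Quarterly*, 61:6–15, 2011.

[4] H. Chockler and J. Y. Halpern. Responsibility and blame: a structural-model approach. *Journal of Artificial Intelligence Research*, 22:93–115, 2004.

[5] S. A. Cook. An observation on time-storage trade off. *Journal of Computer and System Sciences*, 9:308–316, 1974.

[6] Z. Du and Y. Chen. AUDITA: certified auditing and causal attribution of adverse outcomes in autonomous multi-agent systems. arXiv:2608.22160, 2026.

[7] J. Y. Halpern. A modification of the Halpern–Pearl definition of causality. In *Proc. IJCAI*, 2015.

[8] J. Hopcroft, W. Paul, and L. Valiant. On time versus space. *Journal of the ACM*, 24:332–337, 1977.

[9] J. Jiang and P. Naumov. Responsibility gap and diffusion in sequential decision-making mechanisms. arXiv:2507.02582, 2025.

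[10] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36:177–189, 1979.

[11] W. J. Paul, R. E. Tarjan, and J. R. Celoni. Space bounds for a game on graphs. *Mathematical Systems Theory*, 10:239–251, 1977.

[12] D. F. Thompson. Moral responsibility of public officials: the problem of many hands. *American Political Science Review*, 74:905–916, 1980.
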